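# When the eigengap disappears: a phase transition at the spectral edge of dense graphon networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigengap tests for the number of communities rely on a break in the adjacency spectrum, with outliers on one side and a Tracy–Widom edge on the other. We ask whether this break survives when the eigenvalues of the probability matrix pass gradually through the noise level. We study dense networks with independent edges and a general variance profile, under a condition that excludes hubs and an incoherence condition that limits the effective rank to $n^{1/2-\epsilon}$. The answer changes when the relative spacing of the signal eigenvalues at the outlier threshold is of order $n^{-1/3}$. If they are sparser and none is critical, the gaps below the outliers are those of the Airy process. At spacing $n^{-1/3}$, the gaps converge along subsequences to those of a point process, constructed here, that has no largest point. At spacings between $n^{-1/2+\epsilon}$ and $n^{-1/3-\epsilon}$, no edge is left: gap ratios are those of the GOE bulk, and the eigengap-ratio statistic has the same limit at the true index and at nearby false ones. For graphons with values in $(0,1)$ sampled on a regular grid, the dividing smoothness is Lipschitz. Every Lipschitz graphon has Airy gaps along a set of sizes of density one, while every Hölder class of lower order contains a graphon with no edge.

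*Keywords:* Network data, graphon, number of communities, eigengap-ratio test, BBP transition

## 1 Introduction

Let $A$ be the adjacency matrix of an undirected network on $n$ nodes, with zero diagonal and independent entries
$$A_{ij}\sim\mathrm{Bernoulli}(P_{ij}),\qquad i<j.\tag{1.1}$$
In a block model $P$ has low rank, and the eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ split into outliers and noise. Wu et al. (2026) use this split to test whether there are $\mathsf K_0$ communities. Their statistic is
$$\mathbb T=\frac{\lambda_{\mathsf K_0+1}(A)-\lambda_{\mathsf K_{\max}+1}(A)}{\lambda_{\mathsf K_{\max}+1}(A)-\lambda_{\mathsf K_{\max}+2}(A)},\tag{1.2}$$
and they calibrate it by the edge of the Gaussian Orthogonal Ensemble (GOE). They leave open the extension to the nonparametric models of Wolfe and Olhede (2013).

In such a model, $P_{ij}=f(x_i,x_j)$ for a graphon $f$, and $P$ typically has full rank. There is still a natural target, namely the number $\mathsf K$ of signal eigenvalues that exceed the threshold for producing an outlier. However, many other signal eigenvalues now lie just above and just below that threshold. We study when the spectrum of $A$ still has a break at index $\mathsf K$, and what replaces the break when it does not.

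### 1.1 Summary of existing literature

Tracy–Widom tests for block models include those of Bickel and Sarkar (2016) and Lei (2016). Wu et al. (2026) state their GOE limit, in the dense case, for rank $o(n^{1/6})$, with every nonzero eigenvalue of $P$ far above the noise. For graphons, limit laws are known for eigenvalues of fixed index (Aalipur, 2026). These lie far from the noise edge.

The outlier threshold was found by Baik, Ben Arous and Péché (2005). For Wigner matrices with finitely many noncritical spikes, the remaining eigenvalues keep their Tracy–Widom law (Knowles and Yin, 2013). Finitely many critical spikes lead, in the real case, to the processes of Bloemendal and Virág (2016); see also Bykhovskaya, Gorin and Sodin (2025) and Liu and Zou (2025). Péché (2006) and Huang (2018) allow the rank to grow. In the complex case, Airy kernels with many parameters appear in Borodin and Péché (2008) and Dimitrov (2024). Alt et al. (2020) allow a general bounded mean, provided that the edge is regular.

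To our knowledge, none of this work describes the local spectrum when a growing family of spikes runs through the threshold from both sides. Table 1 places our results.

| | Noise | Spikes near the threshold | Local limit |
|---|---|---|---|
| Wu et al. (2026) | Bernoulli | none | Airy |
| Knowles and Yin (2013) | Wigner | finitely many, noncritical | Airy |
| Bloemendal and Virág (2016) | Gaussian | finitely many | spiked Airy |
| Theorem 1 | dense Bernoulli | spacing down to $n^{-1/3}$ | spiked Airy, possibly with no largest point |
| Theorem 2 | dense Bernoulli | spacing $n^{-1/2+\epsilon}$ to $n^{-1/3-\epsilon}$ | GOE bulk |

*Table 1: Local eigenvalue statistics at the noise edge.*

### 1.2 An overview of our results

Suppose that the signal eigenvalues near the threshold have relative spacing $1/\mathsf M$. Theorem 1 treats $\mathsf M=O(n^{1/3})$ and identifies every subsequential limit of the gaps at index $\mathsf K$. Theorem 2 treats polynomially larger $\mathsf M$ and shows that, in the gap ratios, index $\mathsf K$ looks like an index in the bulk. If the eigenvalues of a graphon decay like $k^{-\alpha}$ with regular spacing, then $\mathsf M\asymp n^{1/(2\alpha)}$, so the transition is at $\alpha=3/2$.

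The main tool is an insertion argument. After passing to a matrix with a Gaussian component, we add the signal directions one row and column at a time. A direction at rescaled distance $w$ from the threshold translates the local spectrum by about $-1/w$, and deforms it with variance of order $w^{-2}$. The translations need not be summable, but gaps do not see them. This constructs the critical process. It also localizes the crowded case to a small block, where bulk universality is available.

Section 2 gives the setting, Section 3 the main theorems, and Section 4 the graphon results. Section 5 concludes. The supplement contains all proofs.

## 2 Our setting

Operations on vectors are entrywise, $\langle x\rangle$ is the average of the entries of $x$, and a vector is identified with its diagonal matrix. Put $B=P/\sqrt n$ and $S_{ij}=P_{ij}(1-P_{ij})/n$, and define
$$L=\min_{r>0}\max_i\{1/r_i+(Sr)_i\}.$$
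This problem is convex. Its first-order conditions give a minimizer $r$ and a multiplier $b$ with
$$1/r+Sr=L,\qquad r^2Sb=b>0,\qquad\langle b\rangle=1.\tag{2.1}$$
Both are unique, by (S.11) below and the Perron–Frobenius theorem. The number $L$ is the upper edge of the self-consistent density of $(A-\mathbb EA)/\sqrt n$; see Lehner (1999) and Ajanki, Erdős and Krüger (2017).

Let $\gamma=\langle b^3/r^3\rangle^{-1/3}$, and let $\omega_1\ge\dots\ge\omega_n$ be the roots of
$$\det\big(B-1/r-\omega\,\gamma b/r^2\big)=0.\tag{2.2}$$
They measure the distances of the signal eigenvalues from the threshold. The *effective number of communities* is
$$\mathsf K=\#\{k:\omega_k>0\}=\#\{k:\lambda_k(r^{1/2}Br^{1/2})>1\}.$$
If every row of $S$ sums to $\sigma^2$, then simply $\omega_k=\lambda_k(P)/(\sigma\sqrt n)-1$. We set $\omega_k=\lambda_k(A)=+\infty$ for $k\le0$.

Fix constants $c,C>0$ and $\epsilon_0\in(0,1/12)$, and let $n^{1/3}\le\mathsf M\le n^{1/2-\epsilon_0}$. We use three assumptions.

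**(A1)** $c\le P_{ij}\le1-c$ for all $i,j$, and $\max_ir_i\le C$.

**(A2)** The matrix $\beta=\min(|B|,I)$, defined by functional calculus, satisfies $\max_i\beta_{ii}\le n^{-1/2-\epsilon_0}$.

**(A3)** $\#\{k:|\omega_k|\le x\}\le C(1+\mathsf Mx)$ for $0\le x\le c$.

The bound on $r$ excludes small sets of nodes with exceptionally large variances. It holds whenever the row sums of $S$ are equal. Under (A1), equation (2.1) shows that $L,r_i,b_i,\gamma$ are all of order one. Condition (A2) is an incoherence condition, and it allows $P$ to have full rank.

We next define the limit process. Let $\mathbf w=(w_k)_{k\in\mathbb Z}$ be nonincreasing in $[-\infty,\infty]$, with $w_0\ge0\ge w_1$. Given an integer $\mathsf R$, add to a GOE matrix one spike $1+w_kn^{-1/3}$ for each finite $w_k$ with $|k|\le\mathsf R$. The top eigenvalues, rescaled as $n^{2/3}(\lambda-2)$, converge to the process of Bloemendal and Virág (2016).

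Label its points $a_j^{\mathsf R}$ in decreasing order, starting from $j=1-\#\{-\mathsf R\le k\le0:w_k<\infty\}$. Set $a_j^{\mathsf R}=+\infty$ for smaller $j$. With $\varsigma(w)=w/\max(1,w^2)$ and $\varsigma(\pm\infty)=0$, define, in distribution,
$$(a_j)_{j\in\mathbb Z}=\lim_{\mathsf R\to\infty}\Big(a_j^{\mathsf R}+\sum_{|k|\le\mathsf R}\varsigma(w_k)\Big)_{j\in\mathbb Z}.\tag{2.3}$$
The existence of this limit is part of Theorem 1.

## 3 Theoretical results

Convergence of sequences means convergence of finite-dimensional distributions, in the extended real line where needed.

### 3.1 Asymptotic distribution of the eigengaps

**Theorem 1.** *Assume (A1)–(A3) with $\mathsf M=n^{1/3}$, and suppose that $n^{1/3}\omega_{\mathsf K+k}\to w_k\in[-\infty,\infty]$ for every $k\in\mathbb Z$.*

*(i) The limit (2.3) exists. Almost surely, $a_j$ is finite if $w_j<+\infty$ and equals $+\infty$ otherwise, and the finite points are distinct.*

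*(ii) We have*
$$\Big(\gamma n^{1/6}\{\lambda_{\mathsf K+j}(A)-\lambda_{\mathsf K+1}(A)\}\Big)_{j\in\mathbb Z}\Longrightarrow(a_j-a_1)_{j\in\mathbb Z}.$$

The limits $w_k$ always exist along a subsequence. If all of them are infinite, then $(a_j)_{j\ge1}$ is the Airy$_1$ process. If all are finite, the limit has infinitely many points on both sides.

For the next theorem, let $\chi_1,\chi_2,\dots$ be the consecutive gaps of the GOE bulk, that is, of the Sine$_1$ process seen from a typical point.

**Theorem 2.** *Assume (A1)–(A3) with $n^{1/3+\epsilon_0}\le\mathsf M\le n^{1/2-\epsilon_0}$. Assume also that every interval of length $C/\mathsf M$ in $[-c,c]$ contains some $\omega_k$. Let $J$ be a deterministic index with $|J-\mathsf K|\le(\mathsf M^3/n)^{1/2}$, and put $\Delta_j=\lambda_{J+j}(A)-\lambda_{J+j+1}(A)$. Then*
$$(\Delta_j/\Delta_1)_{j\ge1}\Longrightarrow(\chi_j/\chi_1)_{j\ge1},$$
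*and $\mathbb P(n^{-\delta}\le\mathsf M^{1/2}\Delta_1\le n^\delta)\to1$ for every $\delta>0$.*

The gaps on both sides of index $\mathsf K$ are thus polynomially smaller than the Tracy–Widom scale $n^{-1/6}$.

### 3.2 Analysis of the size and the power

**Corollary 1.** *Let $\mathsf K_{\max}-\mathsf K_0=l$ be a fixed positive integer.*

*(i) Under the assumptions of Theorem 1, suppose that $n^{1/3}\min_k|\omega_k|\to\infty$. If $\mathsf K_0=\mathsf K$, then $\mathbb T$ has the same limit as its GOE counterpart. If $\mathsf K_0<\mathsf K\le\mathsf K_{\max}$, then $\mathbb T\to\infty$ in probability.*

*(ii) Under the assumptions of Theorem 1, suppose that every $w_k$ is finite. For $\mathsf K_0=\mathsf K+k$ with any fixed $k\in\mathbb Z$,*
$$\mathbb T\Longrightarrow\frac{a_{k+1}-a_{k+l+1}}{a_{k+l+1}-a_{k+l+2}}<\infty.$$

*(iii) Under the assumptions of Theorem 2, $\mathbb T\Rightarrow(\chi_1+\dots+\chi_l)/\chi_{l+1}$ whenever $|\mathsf K_0-\mathsf K|\le(\mathsf M^3/n)^{1/2}$.*

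In case (iii), a test based on $\mathbb T$ behaves in the same way at the true value and at polynomially many false ones.

**Remark 1.** The obstruction is crowding at the threshold, and a large rank alone does not cause it. Consider a block model satisfying (A1), with $\mathsf K\le n^{1/2-\epsilon_0}$ equal communities and $\lambda_{\mathsf K}(P)\ge cn/\mathsf K$. Then $\beta_{ii}\le\mathsf K/n$, and no $\omega_k$ is near zero. Part (i) therefore applies, even when $\mathsf K\gg n^{1/3}$.

## 4 Graphon networks

In this section, $f:[0,1]^2\to(0,1)$ is symmetric and continuous, and $P_{ij}=f(i/n,j/n)$.

### 4.1 Smooth graphons

**Theorem 3.** *If $f$ is Lipschitz, there is a set of integers $n$ of density one along which the assumptions of Corollary 1(i) hold.*

No rank, signal-strength or degree condition is needed. When $f$ has infinitely many positive eigenvalues, some sizes must be excluded, because each of these eigenvalues crosses the threshold at some $n$.

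### 4.2 Rough graphons

Take $\alpha>1$, signs $e_k$, a number $p_0\in(0,1)$ and a sufficiently small $p_1>0$, and let
$$f(x,y)=p_0+p_1\sum_{k\ge1}e_kk^{-\alpha}\cos2\pi k(x-y).$$
Let $\sigma_n^2\to\sigma^2$ be the common row sum of $S$, and put $k_n=\{p_1\sqrt n/(2\sigma_n)\}^{1/\alpha}$.

**Corollary 2.** *(i) Let $\alpha=3/2$ and $e_k\equiv1$. Along any sequence with $k_n\to u\in(0,1)$ modulo one, Theorem 1 applies. The sequence $\mathbf w$ lists each point of $\frac32(2\sigma/p_1)^{2/3}(u+\mathbb Z)$ twice.*

*(ii) If $1<\alpha<3/2$ and the runs of negative signs are bounded, Theorem 2 applies with $\mathsf M=k_n$. For every $h<1$, some graphon of this kind is Hölder continuous of order $h$.*

## 5 Concluding remarks

The break between outliers and noise is a consequence of smoothness. It is present for Lipschitz graphons at almost all sizes, and it can disappear for slightly rougher ones.

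Several questions remain. We do not treat sparse networks, or spacings $1/\mathsf M$ with $n^{1/3}\ll\mathsf M\le n^{1/3+o(1)}$. Theorems 1 and 2 can be applied conditionally on random latent positions, but we have verified their assumptions for graphons only on the regular grid. Finally, Corollary 1(iii) concerns gap ratios, and it is not a lower bound for every estimator of $\mathsf K$.

---

# SUPPLEMENTARY MATERIAL

Fix any $0<\epsilon\le\epsilon_0/100$. Constants $c,C$ may change from line to line. An event has *overwhelming probability* if its complement has probability $O(n^{-D})$ for every $D$. We write $\xi\prec\xi'$ if, for every $\delta>0$, $|\xi|\le n^\delta\xi'$ with overwhelming probability. For a matrix $Q$, put $\langle Q\rangle=n^{-1}\operatorname{Tr}Q$ and $m_Q(z)=\langle(Q-z)^{-1}\rangle$. The GOE matrix $W$ has entry variances $(1+\delta_{ij})/n$.

## S.1 Technical proof

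**A matrix with a Gaussian component.** Let $X=A/\sqrt n$. Fix a constant $0<t\le\frac12\min nS_{ij}$, and put $S'_{ij}=S_{ij}-t/n$. Let $H^\circ$ be symmetric, with independent centered two-point entries of variances $S'_{ij}$ and of size $O(n^{-1/2})$. We choose them so that their off-diagonal third moments equal the third central moments of $X$. With $W$ independent of $H^\circ$, define
$$H=H^\circ-\operatorname{diag}(B),\qquad V=B+H,\qquad Y_u=V+\sqrt u\,W.\tag{S.1}$$
The entries of $X$ and $Y_t$ share three moments off the diagonal and one on it. Lemma S.5 transfers results from $Y_t$ to $X$.

Put $v_k=\lambda_k(V)$ and $\zeta_*=L-t\langle r\rangle$. When studying $Y_u$, we condition on an arbitrary sequence of matrices $V$ with the properties in Lemma S.2.

**States.** Let $\vartheta(y)=\frac2\pi\int_{-\infty}^y(1+v^2)^{-2}dv$. For $z=x+i\eta$ and real $a$,
$$\operatorname{Im}\log(z-a)-\eta\operatorname{Re}\frac1{z-a}=\pi\vartheta\Big(\frac{a-x}\eta\Big).\tag{S.2}$$
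Also, $|\vartheta(y)-\mathbf 1_{y>0}|\le\min\{(1+y^2)^{-1},|y|^{-3}\}$.

Given finitely many real points $a_j$, numbers $c_0\in\mathbb R$ and $c_1\ge0$, and an integer $l$, set
$$s(z)=\sum_j\frac1{z-a_j}-c_0-c_1z,\qquad h(z)=\frac1\pi\operatorname{Im}\Big\{\sum_j\log(z-a_j)-c_0z-\frac{c_1z^2}2\Big\}-l,\tag{S.3}$$
and $N(x)=\#\{j:a_j>x\}-l$. Then (S.2) and direct estimates give
$$|N(x)-h(z)|\le2\eta|s(z)|,\qquad|s'(z)|\le c_1+\sum_j|z-a_j|^{-2}\le\frac{|s(z)|}\eta.\tag{S.4}$$

A *state* is a locally uniform limit of such pairs $(s,h)$ on the upper half-plane. By Vitali's theorem, states form a Polish space in which convergence is determined by countably many point values. Nevanlinna's theorem gives
$$s(z)=\text{const}-c_1z+\sum_a\Big(\frac1{z-a}+\frac a{1+a^2}\Big),\qquad c_1\ge0,\tag{S.5}$$
where the points $a$ form the vague limit of the finite configurations. By (S.4), the counting functions converge away from these points. Hence the labelled points $a_j=\sup\{x:N(x)\ge j\}\in[-\infty,\infty]$ are continuous functions of the state.

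**Insertion.** Border a matrix with eigenvalues $a_j$ by a diagonal entry $v$ and an independent row of $\mathcal N(0,\tau)$ entries. Its characteristic polynomial is multiplied by $z-v-\tau\sum_jg_j^2/(z-a_j)$, where the $g_j$ are independent standard normal variables.

Take $c_1=1/\tau$ and $w=v/\tau+c_0$. The factor then equals $-\tau(w+\mathcal G)$, with $\mathcal G(z)=s(z)+\sum_j(g_j^2-1)/(z-a_j)$. We designate each inserted level as *upper* or *lower*, and increase $l$ by one for an upper level. The state changes by
$$s\mapsto s+\frac{\mathcal G'}{w+\mathcal G},\qquad h\mapsto h+\frac1\pi\arg(-w-\mathcal G)-\mathbf 1_{\rm upper}.\tag{S.6}$$
Since $|\mathcal G'|\le-\operatorname{Im}\mathcal G/\eta$, an insertion changes $s$ by at most $1/\eta$.

Formula (S.6) makes sense for every state with at least one point, and it commutes with translations. An upper level $+\infty$ or a lower level $-\infty$ changes nothing. Chains of this type appear in Najnudel and Virág (2021). For Airy points, $\mathcal G$ is the Airy–Green function of Bykhovskaya, Gorin and Sodin (2025).

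### S.1.1 Proof of Theorem 1

Step I finds the limiting state of a minor with no outliers. Steps II and III insert the other levels. Step IV proves the properties of the limit, and Step V returns to the network.

**Step I.** Work in an eigenbasis of $V$, and let $V_0$ be as in Lemma S.2(ii). By Cauchy's estimates, Lemma S.1(ii) applies to the corresponding minor $V_0+\sqrt tW$ of $Y_t$. Moreover, $\zeta_0-\zeta_*$, $L_0-L$ and $\gamma_0-\gamma$ are all $O(n^{-1/2+\epsilon})$.

Fix $z$ with $\operatorname{Im}z>0$. Let $G$ be the resolvent of this minor at $E=L_0+z/(\gamma_0n^{2/3})$, and put
$$\phi=E+t\langle G\rangle-\zeta_0,\qquad s(z)=-n^{1/3}\phi/(t\gamma_0).$$
Then $\phi\prec n^{-1/3}$. The function $s$ has the form (S.3) for the rescaled eigenvalues, with $1/c_1=t\gamma_0^2n^{1/3}$, which is the rescaled entry variance. We take $l=0$.

Let $M=(V_0-\zeta_0)^{-1}$ and $\mathcal D=\sqrt tWG+t\langle G\rangle G$. Then $G=M+\phi MG-M\mathcal D$. Use this identity three times and take traces. Since $t\langle M^2\rangle=1$ and $t^3\langle M^3\rangle=-\gamma_0^{-3}$, we obtain
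$$z-s(z)^2=t\gamma_0n^{2/3}\Big\{\sum_{k=1}^3\phi^{k-1}\langle M^k\mathcal D\rangle-\phi^3\langle M^3G\rangle\Big\}.$$

Write $W=\sqrt{2/n}\sum_\mu g_\mu E_\mu$ in an orthonormal basis of the symmetric matrices. For deterministic $Q$ of bounded norm, put $U_\mu=\sqrt{2t/n}\,\langle QE_\mu G\rangle$. Then
$$\sum_\mu(g_\mu U_\mu-\partial_\mu U_\mu)=\langle Q\mathcal D\rangle+\frac tn\langle QG^2\rangle.$$
Gaussian integration by parts bounds the second moment of the left side by
$$\mathbb E\sum_\mu|U_\mu|^2+\mathbb E\sum_{\mu,\mu'}|\partial_{\mu'}U_\mu|^2\le Cn^{-2}\,\mathbb E(1+\langle|G|^2\rangle)^2.$$
Now $\langle|G|^2\rangle\le Cn^{1/3}|s|/\operatorname{Im}z$, which also gives $\langle M^3G\rangle\prec n^{1/6}$. Hence
$$\|s(z)^2-z\|_{L^2}\le C\|s(z)\|_{L^2}/\operatorname{Im}z+o(1).$$
Thus $s(z)$ is tight. Since $\operatorname{Im}s<0$, we also get, for $T\ge1$,
$$\limsup_n\|s(iT)+\sqrt{iT}\|_{L^2}\le C/T.\tag{S.7}$$

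By Lemma S.1(ii) and (S.4), the state is tight, and every limit has the Airy$_1$ points. In (S.5), estimate (S.7) forces $c_1=0$ and determines the constant as a measurable function of the points. The state therefore converges to a universal limit, which we call the *Airy state*.

**Step II.** Condition on the diagonal entries of $W$ outside the minor, and absorb them into the corresponding $v_k$. With overwhelming probability, this moves each by $O(n^{-1/2+\epsilon})$. A level $v_{\mathsf K+k}$ outside $V_0$ enters (S.6) with parameter
$$w_{k,n}=n^{1/3}(v_{\mathsf K+k}-\zeta_0)/(t\gamma_0).$$
Call it upper if $k\le0$, so that there are exactly $\mathsf K$ upper levels. Indices $k$ that correspond to no such level are assigned $w_{k,n}=+\infty$ if $k\le0$, and $-\infty$ otherwise.

Lemma S.2 and (A3) give $w_{k,n}\to w_k$ and $|w_k|\ge c|k|-C$. For large $\mathsf R$, they also give
$$\sum_{|k|>\mathsf R}w_{k,n}^{-2}\le C/\mathsf R+Cn^{-1/6},\qquad\sum_k|\varsigma(w_{k,n})|\le Cn^{1/6}.\tag{S.8}$$
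For $|k|>\mathsf R$, a level is upper exactly when $w_{k,n}>0$. After each insertion, we translate all points by $\varsigma(w_{k,n})$.

Insertion is continuous in distribution, jointly in $w$ and the state, at every nonempty state with $c_1=0$. Indeed, the points in a bounded interval converge, so their variables $g_j$ can be coupled. By (S.4), the points outside $[-T,T]$ contribute variance at most $C_z|s(iT)|/T$ to $\mathcal G-s$, and this vanishes as $T\to\infty$. Insertion also preserves $c_1=0$.

Consequently, the state $(s_n^{\mathsf R},h_n^{\mathsf R})$ obtained by inserting the levels $|k|\le\mathsf R$ converges in distribution. Its limit depends only on $(w_k)_{|k|\le\mathsf R}$. The same argument applies to the spiked GOE, with $V_0=0$ and $t=1$. The limiting points are therefore those inside the limit in (2.3).

**Step III.** Put $T=\mathsf R^{3/4}$. The first $2\mathsf R+1$ insertions change $s$ at height $T$ by $O(\mathsf R^{1/4})=o(\sqrt T)$. Their total translation is $O(\log\mathsf R)=o(T)$. For the remaining insertions, apply Lemma S.6 with $\Lambda=2\sqrt T$. By (S.7) and (S.8),
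$$\sup_{\mathsf R'\ge\mathsf R}\Big|\frac{s_n^{\mathsf R'}(iT)}{\sqrt{iT}}+1\Big|\longrightarrow0\tag{S.9}$$
in probability, as $n\to\infty$ and then $\mathsf R\to\infty$. Together with (S.4), this shows that $s_n^{\mathsf R}(z)$ is tight, uniformly in $\mathsf R$, for each fixed $z$.

Apply Lemma S.6 again, now at this $z$, with $\Lambda=\max\{|s_n^{\mathsf R}(z)|,1/\operatorname{Im}z\}$. By (S.8), the distance between $(s_n^{\mathsf R},h_n^{\mathsf R})$ and the final state tends to zero in probability, in the same order of limits.

The limit laws from Step II thus form a Cauchy sequence, and the final state converges to their limit. This proves (2.3). By (S.8), it also gives a centering $\widehat L=L+O(n^{-1/2+\epsilon})$ such that
$$\big(\gamma n^{2/3}\{\lambda_{\mathsf K+j}(Y_t)-\widehat L\}\big)_j\Longrightarrow(a_j)_j.$$

**Step IV.** By (S.9), the limiting state has $c_1=0$ and $\operatorname{Re}s(iT)\to-\infty$ along a sequence, almost surely. In (S.5), positive points make a nonnegative contribution to $\operatorname{Re}s(iT)$ when $T\ge1$. Hence $\sum_{a<-1}|a|^{-1}=\infty$, and every $a_j>-\infty$. If $w_j=+\infty$, then $a_j=+\infty$ directly from (2.3).

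For the other assertions, insert the levels $|k|>\mathsf R$ first. Steps II and III apply to this subfamily. The limit is therefore obtained from an intermediate state by $2\mathsf R+1$ insertions. By Lemma S.6, the intermediate state tends to the Airy state as $\mathsf R\to\infty$. In particular, it has $N(+\infty)\le0$ with probability tending to one.

Suppose that one of these states has $N(+\infty)>-\infty$. It then has a largest point. The divergence of $\sum_{a<-1}|a|^{-1}$ gives $s(x)\to-\infty$ as $x\to+\infty$. Since $\mathcal G(x)-s(x)\to0$ in conditional mean square and $\mathcal G$ is eventually decreasing, $\mathcal G(x)\to-\infty$ too.

By (S.6), a finite upper level thus lowers $N(+\infty)$ by one, and a lower level leaves it unchanged. Letting $\mathsf R\to\infty$ gives $N(+\infty)\le-\#\{k\le0:w_k<\infty\}$. This proves the stated finiteness.

A finite insertion lowers every existing multiplicity by one, and creates only simple points, at new locations. The Airy points are simple, which settles the case of finitely many finite $w_k$. Otherwise, at least $\mathsf R$ of the last $2\mathsf R+1$ levels are finite. A multiple point in a fixed compact set then requires an intermediate point of multiplicity at least $\mathsf R$, at distance $O(\log\mathsf R)$ from zero. By (S.4), the intermediate state has $|s(i)|\ge c\mathsf R/\log^2\mathsf R$. The probability of this tends to zero, which completes part (i).

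**Step V.** Apply Lemma S.5. It first shows that $\lambda_{\mathsf K+1}(X)$ lies in the middle half of $\mathcal I$ with probability tending to one, so clipping does not affect the limits. It then transfers the limits of the differences from $Y_t$ to $X$. Since $A=\sqrt nX$, part (ii) follows. ∎

### S.1.2 Proof of Theorem 2

Put $\rho=(\mathsf M/n)^{1/2}$ and $\ell=1/(n\rho)$, and note that $\mathsf M\rho=n\rho^3\ge n^{3\epsilon_0/2}$. Steps I and II show that the eigenvalues near index $\mathsf K$ lie where the density is positive and slowly varying. Steps III and IV reduce the problem to a small block.

**Step I.** Use the notation of Lemma S.4. Let $|z-L_u|\le D:=n^\epsilon\rho^2$, so that $d\le C\sqrt D$. Put $y'=\max(y,n^{-\epsilon}\rho)$.

By the spacing assumption and Lemma S.2(i), at least $c\mathsf My'$ of the $v_k$ lie within $y'$ of $\operatorname{Re}\zeta$. Thus (S.12) gives $c\rho^2/y'\le C\sqrt D$. It follows that $y'=y$ and
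$$cn^{-\epsilon/2}\rho\le y\le Cn^{\epsilon/2}\rho.\tag{S.10}$$
In particular, $\nu=\operatorname{Im}m_V(\zeta)=(1+o(1))y/u$. Since $\frac un\sum_k|v_k-\zeta|^{-2}\le1$,
$$\operatorname{Re}\frac{dz}{d\zeta}\ge\frac{2u}n\sum_k\frac{y^2}{|v_k-\zeta|^4}\ge\frac{c\rho^2}y.$$
Hence $\log y$ is $C\rho^{-2}$-Lipschitz as a function of $z$ in this region.

**Step II.** Let $\mu_u$ be the measure with Stieltjes transform $m_V(\zeta(z))$. Differentiation in $z$ verifies that
$$n\int\log(z-\lambda)\,\mu_u(d\lambda)=\sum_k\log(\zeta-v_k)+\frac{nu}2m_V(\zeta)^2.$$
Take imaginary parts as $z\to L_u$. By (S.2),
$$n\mu_u(L_u,\infty)=\sum_k\vartheta\Big(\frac{v_k-\operatorname{Re}\zeta}y\Big)=\mathsf K+O(nd^3+\mathsf Md)=\mathsf K+O(\mathsf M\rho\log^{3/2}n).$$
Here we used the cubic tails of $\vartheta$, Lemma S.2(i), and $d\le C\rho\sqrt{\log n}$. By (S.10), each of the two intervals of length $D/2$ adjacent to $L_u$ has $n\mu_u$-mass at least $cn^{\epsilon/2}\mathsf M\rho$.

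For $|E-L_u|\le D/2$, Lemma S.3 applies at $E+i\eta$ when $\eta=n^\epsilon\ell$. It also applies at greater heights, because $\eta\nu$ increases with $\eta$. Integrate its estimate from this height to height $n^2$. The two logarithmic potentials then differ by $O(\log^4n)$. By (S.2), the number of eigenvalues of $Y_u$ above $E$ is
$$n\mu_u(E,\infty)+O(n^{2\epsilon}).$$
Therefore, with overwhelming probability, $|\lambda_j(Y_u)-L_u|\le D/2$ whenever $|j-\mathsf K|\le2\mathsf M\rho$.

**Step III.** Take $u=t-n^{2\epsilon}/\mathsf M$, and realize $Y_t$ as $Y_u+\sqrt{t-u}\,W'$ with an independent GOE matrix $W'$. Condition on $Y_u$ and work in its eigenbasis.

Put $E_0=\lambda_{J+1}(Y_u)$ and $\Omega=n^{30\epsilon}\ell=o(\rho^2)$. Step I and Lemma S.3 give a number $\nu_0$, in the range (S.10), such that
$$\operatorname{Im}m_{Y_u}(E+i\eta)=(1+o(1))\nu_0\qquad(|E-E_0|\le2\Omega,\ n^\epsilon\ell\le\eta\le10\Omega).$$

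Let $U$ be the diagonal matrix of those numbers $(\lambda_j(Y_u)-E_0)/\Omega$ that lie in $[-1,1]$. Its empirical distribution tends to the uniform law. Its dimension satisfies $n_1\asymp n\Omega\nu_0$, so $cn^{29.5\epsilon}\le n_1\le Cn^{30.5\epsilon}$. The estimate at $E_0+i\Omega$ shows that the omitted eigenvalues satisfy
$$\sum(\lambda_j(Y_u)-E_0)^{-2}\le Cn\nu_0/\Omega.$$
For $|E-E_0|\le\Omega/2$, they contribute at most $C\nu_0\eta/\Omega$ to $\operatorname{Im}m_{Y_u}$.

Thus Lemma S.1(iii) applies to $U$, with $g=n^{-29\epsilon}$, $\Gamma=n^{-\epsilon}$ and $T=n_1n^{-58\epsilon}$. Its index condition holds because adding the noise moves each quantile by $O(\sqrt T)=o(\Gamma)$. The matrix in that lemma is the rescaled minor of $Y_t$ on these coordinates.

Let $E_1$ be the eigenvalue of this minor whose rank is that of $E_0$. The gaps following $E_1$, divided by a factor of order $\Omega/n_1$, converge to $(\chi_j)$. Also, $|E_1-E_0|\le3\sqrt T\,\Omega$ with overwhelming probability.

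**Step IV.** Use the coordinate $(E-E_1)/\ell$, in which the entry variance is $\tau=n^{2\epsilon}$. Form the state of the minor with $c_0=0$ and $c_1=1/\tau$. Absorb the diagonal noise into the omitted levels. The bound on these levels in Step III gives $\sum w^{-2}\le n^{-25\epsilon}$.

For $|E|\le\Gamma$ and $\eta\ge g$, the Stieltjes transform of $U$ is $O(\log n)$, since its derivative is $O(1/\eta)$. Apply Lemma S.3 in dimension $n_1$, noting that $|\zeta-z|\le\sqrt T$ there. It gives $|s(in^\epsilon)|\le n^\epsilon$. Hence at most $2n^{2\epsilon}$ points lie in $[-n^\epsilon,n^\epsilon]$.

Every interval of length $n^{-\epsilon}$ in $[-n^\epsilon/2,n^\epsilon/2]$ therefore contains some $x$ at distance at least $cn^{-3\epsilon}$ from all the points. At $z=x+in^{-6\epsilon}$, we have $|z-a_j|\ge cn^{-4\epsilon}|in^\epsilon-a_j|$. Comparing $s(z)$ with $s(in^\epsilon)$ and using (S.4) gives $|s(z)|\le Cn^{5\epsilon}$.

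Apply Lemma S.6 with $\Lambda=n^{6\epsilon}$ and $\delta=1/10$. With probability $1-O(n^{-13\epsilon})$, inequality (S.4) shows that inserting all omitted levels, with their translations, changes the integer $N(x)$ by less than one.

Choose such an $x$ on each side of each of the finitely many eigenvalues under study. Their gaps change by $O(n^{-\epsilon}\ell)=o(\Omega/n_1)$. The convention on upper levels identifies their indices in $Y_t$ as $J+1,J+2,\dots$. The ratio limit therefore holds for $Y_t$, on a gap scale between $cn^{-\epsilon/2}\ell$ and $Cn^{\epsilon/2}\ell$.

**Step V.** By Step II with $u=t$, these eigenvalues lie in the middle half of the interval $\mathcal I$ of Lemma S.5. Their gap scale is much larger than $n^{-3/4+\epsilon}$. Apply that lemma to smooth compactly supported functions of the ratios, multiplied by a cutoff that vanishes when the first gap is below $n^{-3/4+\epsilon}$. Apply it also to smooth functions of the first gap. Since $\sqrt n\,\ell=\mathsf M^{-1/2}$ and $\epsilon$ is arbitrarily small, both assertions follow. ∎

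### S.1.3 Proof of Theorem 3

**Assumption (A1).** By (2.1), the matrix $rSr$ has largest eigenvalue one. Testing it on the vector $r$ gives $\langle r^2\rangle\le C$. Then (2.1) and the Lipschitz property give $|1/r_i-1/r_j|\le C|i-j|/n$. If $r_i\ge1$, it follows that $\langle r^2\rangle\ge cr_i$. Thus $r$ is bounded.

**Assumption (A2).** For $0<x\le1$, let $\Pi_x$ be the spectral projection of $|B|$ on $[x,\infty)$. A unit vector $\mathbf u$ in its range equals $B\mathbf v$ with $|\mathbf v|\le1/x$. Hence $|u_i-u_j|\le C|i-j|/(nx)$, which forces $\|\mathbf u\|_\infty^2\le C(nx)^{-2/3}$. Therefore
$$\beta_{ii}=\int_0^1(\Pi_x)_{ii}\,dx\le Cn^{-2/3}.$$

**The signal eigenvalues.** For any positive $\tilde r$, equation (2.1) gives
$$\big\langle b\,(1/\tilde r+S\tilde r-L)\big\rangle=\Big\langle b\,\frac{(\tilde r-r)^2}{r^2\tilde r}\Big\rangle.\tag{S.11}$$
Regard vectors and matrices as step functions on $[0,1]$ and $[0,1]^2$. Apply (S.11) in both directions to the solutions for sizes $n\le\tilde n$. Their variance kernels differ by $O(1/n)$, so $|L-\tilde L|+\|r-\tilde r\|_{L^2}^2\le C/n$. By (2.1), $\|r-\tilde r\|_\infty\le Cn^{-1/2}$. Thus $r$ converges at this rate to a function $r_\infty$.

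Let $\kappa_k$ be the positive eigenvalues of the kernel $\sqrt{r_\infty(x)}f(x,y)\sqrt{r_\infty(y)}$, and let $\theta_k=\lambda_k(r^{1/2}Br^{1/2})$. The inequalities of Weyl and Ostrowski give $\theta_k=\sqrt n\kappa_k+O(n^{-1/2})$ whenever either number is in $[1/2,2]$. Ostrowski's theorem also gives $|\omega_k|\asymp|\theta_k-1|$.

Up to rank one, the operator with kernel $f$ is the product of the integration operator and a Hilbert–Schmidt operator. Their singular values are $O(k^{-1})$ and $o(k^{-1/2})$. This gives Weyl's classical bound $\kappa_k=o(k^{-3/2})$.

**The exceptional sizes.** For dyadic $N$, choose positive $\delta_N\to0$ such that at most $\delta_N^2N^{1/3}$ of the numbers $\kappa_k^{-2}$ are at most $8N$. Call $n\in[N,2N)$ bad if, for some $l\ge1$, at least $l$ of these numbers lie within $lN^{2/3}/\delta_N$ of $n$. By the Vitali covering lemma, there are at most $C\delta_NN$ bad integers.

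For every other $n$ and all $x\le c$,
$$\#\{k:|\omega_k|\le x\}\le C\delta_Nn^{1/3}(x+n^{-1/2}).$$
This gives (A3) with $\mathsf M=n^{1/3}$, and also $n^{1/3}\min_k|\omega_k|\to\infty$. ∎

### S.1.4 Proofs of Corollaries 1 and 2

Corollary 1 follows from Theorems 1 and 2 by the continuous mapping theorem. In part (i), the divergence comes from $a_0=+\infty$.

In Corollary 2, the matrices $P$, $S$ and $\beta$ are circulant, so (A1) holds. Each frequency $1\le k<n/2$ contributes the double root
$$\omega=e_k(k_n/k)^\alpha-1+O(n^{1/2-\alpha}).$$
Moreover, $\beta_{ii}=\operatorname{Tr}\beta/n\le Ck_n/n$. For small $\epsilon_0$, this verifies (A2), (A3) and the spacing condition. Expanding at $k=k_n$ gives the parameters in part (i).

For the last assertion, take the Rudin–Shapiro signs. They satisfy $e_{4k+3}=-e_{4k+2}$, so their runs are bounded. They also satisfy $\sup_x|\sum_{k\le N}e_ke^{ikx}|\le C\sqrt N$ (Rudin, 1959). By partial summation, the $j$-th dyadic block of $f$ is $O(2^{j(1/2-\alpha)})$, and its derivative is $O(2^{j(3/2-\alpha)})$. Thus $f$ is Hölder continuous of order $\alpha-1/2$, which can be arbitrarily close to one. ∎

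### S.1.5 Supporting lemmas

The first lemma states the special cases of published results that we use.

**Lemma S.1.** *(i) Let $-r(\zeta)$ be the solution with positive imaginary part of $1/r(\zeta)+S'r(\zeta)=\zeta$, for $\operatorname{Im}\zeta>0$. Let $\Sigma$ be the support of the measure with Stieltjes transform $-\langle r(\zeta)\rangle$. With overwhelming probability, the spectrum of $H^\circ$ lies within $o(1)$ of $\Sigma$. For deterministic unit vectors $\mathbf x,\mathbf y$ and bounded $\zeta$ at distance at least $c$ from $\Sigma$,*
$$\mathbf x^\top\{(\zeta-H^\circ)^{-1}-r(\zeta)\}\mathbf y\prec n^{-1/2}.$$

*(ii) Let $V_0$ be deterministic and diagonal, of bounded norm and dimension $n-o(n)$. Suppose that $tm_{V_0}'(\zeta_0)=1$ for some $\zeta_0\ge\lambda_1(V_0)+c$. Put $L_0=\zeta_0-tm_{V_0}(\zeta_0)$ and $\gamma_0=\{-t^3m_{V_0}''(\zeta_0)/2\}^{-1/3}$. Then the points $\gamma_0n^{2/3}\{\lambda_j(V_0+\sqrt tW)-L_0\}$ converge to the Airy$_1$ process. For fixed $z$ with $\operatorname{Im}z>0$,*
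$$m_{V_0+\sqrt tW}\big(L_0+z/(\gamma_0n^{2/3})\big)-m_{V_0}(\zeta_0)\prec n^{-1/3}.$$

*(iii) Let $U$ be deterministic and diagonal, of dimension $n_1$, with $\|U\|\le1$. Suppose that the imaginary part of its normalized Stieltjes transform lies in $[c,C]$ for $|E|\le\Gamma$ and $g\le\eta\le10$. Assume $g\ge n_1^{-1+c}$, $\Gamma\le n_1^{-c}$ and $n_1^cg\le T\le n_1^{-c}\Gamma^2$. Let $W_1$ be the GOE of dimension $n_1$. Take an index in $[cn_1,(1-c)n_1]$ whose classical location for $U+\sqrt TW_1$ lies in $[-\Gamma/4,\Gamma/4]$. The gaps following that index, multiplied by a deterministic factor of order $n_1$, converge to $(\chi_j)$.*

*Proof.* Part (i) is Theorem 2.1 and Corollary 2.3 of Erdős, Krüger and Schröder (2019).

Part (ii) follows from the local law and edge universality theorems of Alt et al. (2020). Their hypotheses hold because $\zeta-tm_{V_0}(\zeta)$ has a nondegenerate critical point at $\zeta_0$, away from the spectrum of $V_0$. The Dyson solution is therefore bounded near $L_0$, which is the upper edge and has square-root slope parameter $\gamma_0$.

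Part (iii) is the gap universality theorem of Landon and Yau (2017), together with the independence of the limiting GOE gap law from the bulk index (Erdős and Yau, 2015). ∎

**Lemma S.2.** *Assume (A1)–(A3). There is a constant $c_*>0$ such that the following hold with overwhelming probability.*

*(i) Put $\widehat\omega_k=(v_k-\zeta_*)/(t\gamma)$. If $|\omega_k|\le c$ or $|v_k-\zeta_*|\le c_*$, then*
$$|\widehat\omega_k-\omega_k|\le C\omega_k^2+Cn^{-\epsilon_0/2}(|\omega_k|+1/\mathsf M),\qquad C|\omega_k|\le\tfrac12.$$
*Otherwise, $\widehat\omega_k$ and $\omega_k$ have the same sign. In particular, $\#\{k:|v_k-\zeta_*|\le x\}\le C(1+\mathsf Mx)$ for $x\le c_*$.*

*(ii) Let $V_0$ be the diagonal matrix of the $v_k$ in $[-C,\zeta_*-c_*]$. It omits at most $n^{1/2}$ eigenvalues. For $|\zeta-\zeta_*|\le c_*/2$, we have $|m_{V_0}(\zeta)+\langle r(\zeta)\rangle|\le n^{-1/2+\epsilon}$, where*
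$$\langle r(\zeta_*+x)\rangle=\langle r\rangle-x/t+x^2/(t\gamma)^3+O(|x|^3).$$

*(iii) Let $\zeta$ be in this disc, with $y=\operatorname{Im}\zeta>0$, and let $\mathbf x$ be a real unit vector with at most two nonzero entries. Then $g=\mathbf x^\top(V-\zeta)^{-1}\mathbf x$ satisfies*
$$|g+\mathbf x^\top r\mathbf x|\le C|\zeta-\zeta_*|+n^{-1/2+\epsilon}/y,\qquad\operatorname{Im}g\le Cy+n^{-1/2-\epsilon_0+\epsilon}/y.$$

*Proof.* The vector $r$ solves $1/r+S'r=\zeta_*$, and $r^2S'b\le(1-c)b$. Hence $I-r^2S'$ has an entrywise nonnegative inverse that is bounded on $\ell^\infty$. The implicit function theorem gives an analytic solution $r(\zeta)$ in a disc of fixed radius about $\zeta_*$.

This solution decreases along the real axis, so the same bound continues it to all larger real $\zeta$. Just above the axis, $-r(\zeta)$ has positive imaginary part. It is therefore the solution in Lemma S.1(i), and $\Sigma\subset[-C,\zeta_*-c]$. Differentiating the equation at $\zeta_*$ gives $r'=-b/t$. Differentiating twice and pairing with $b$ gives $\langle r''\rangle=2(t\gamma)^{-3}$.

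Since $\|H-H^\circ\|\le n^{-1/2}$, Lemma S.1(i) also holds for $R=(\zeta-H)^{-1}$. We choose $c_*$ small enough that $\lambda_1(H)\le\zeta_*-2c_*$.

(i) Take $\zeta=\zeta_*+t\gamma\omega$ with small real $\omega$. Put $\Theta=r(\zeta)^{1/2}Br(\zeta)^{1/2}$, and write $R=r(\zeta)^{1/2}(I+\mathcal E)r(\zeta)^{1/2}$. By Sylvester's law, $\#\{v_k>\zeta\}$ is the number of positive eigenvalues of $\Theta-(I+\mathcal E)^{-1}$. By (2.2) and Ostrowski's theorem, the eigenvalues of $\Theta$ satisfy
$$\theta_k-1=c_k\{\omega_k-\omega+O(\omega^2)\},\qquad c_k\asymp1.$$

Let $\delta=n^{-\epsilon_0/2}(|\omega|+1/\mathsf M)$. Form $\Theta_+\succeq\Theta$ by moving the eigenvalues in $[1-\delta,1+\delta]$ to $1+\delta$, and put $q=|\Theta_+(\Theta_+-I)^{-1}|$. Dyadic summation using (A2) and (A3) gives
$$\operatorname{Tr}q\le C\{(1+\mathsf M|\omega|)/\delta+\mathsf M\log n+\operatorname{Tr}\beta\}\le Cn^{1/2-\epsilon_0/2}.$$
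The entries of $\mathcal E$ in an eigenbasis of $\Theta$ are $\prec n^{-1/2}$. Thus $\|q^{1/2}\mathcal Eq^{1/2}\|_F<1$ with overwhelming probability.

Consequently, $\Theta_+-(I+x\mathcal E)^{-1}$ is invertible for $0\le x\le1$, and its inertia is constant. This gives $\#\{v_k>\zeta\}\le\#\{\theta_k\ge1-\delta\}$. Moving the same eigenvalues to $1-\delta$ gives $\#\{v_k>\zeta\}\ge\#\{\theta_k>1+\delta\}$. Applying both bounds on a grid of mesh $1/n$ proves (i).

(ii) The count follows from Weyl's inequality and $\operatorname{Tr}\beta\le n^{1/2-\epsilon_0}$. Extend $v\mapsto(v-\zeta)^{-1}$ from $[-C,\zeta_*-c_*]$ to a function $F$ with bounded supremum, Lipschitz constant and total variation. Use interlacing for the part of $B$ with $|B|>1$, and Lidskii's inequality for the rest. This gives $|\operatorname{Tr}F(V)-\operatorname{Tr}F(H)|\le C\operatorname{Tr}\beta$. Lemma S.1(i) completes the estimate.

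(iii) Let $R_V=(\zeta-V)^{-1}$ and $\mathcal T=B+BR_VB$, so that $R_V=R+R\mathcal TR$. Since $R^{-1}$ is bounded, both $\mathcal T$ and $R_VB=R_VR^{-1}-I$ have norm at most $C/y$. Splitting a vector according to $|B|>1$ and $|B|\le1$ therefore gives
$$|\mathbf u^\top\mathcal T\mathbf u|\le C|\beta^{1/2}\mathbf u|^2/y.$$
By Lemma S.1(i), $|\beta^{1/2}R\mathbf x|^2\prec\max_i\beta_{ii}+\operatorname{Tr}\beta/n$. Finally, $\|\operatorname{Im}R\|\le Cy$ and $r(\zeta)=r+O(|\zeta-\zeta_*|)$. Uniformity in $\zeta$ follows from the Lipschitz continuity of $R$. ∎

For $u>0$ and $z=E+i\eta$, the equation $z=\zeta-um_V(\zeta)$ has a unique solution $\zeta(z)$ in the upper half-plane. It extends continuously to real $z$ (Biane, 1997). Write $\nu=\operatorname{Im}m_V(\zeta)$. The next proof follows the method of characteristics of Huang and Landon (2019) and von Soosten and Warzel (2019).

**Lemma S.3.** *Let $V$ be any deterministic symmetric matrix with $\|V\|\le n$, let $u\le1$, and let $\mathbf x$ be a deterministic real unit vector. Fix $c>0$. With overwhelming probability, for all $z$ with $|z|\le n^3$, $\eta\ge1/n$ and $n\eta\nu\ge n^c$,*
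$$|m_{Y_u}(z)-m_V(\zeta)|\le\frac{\log^3n}{n\eta},\qquad|\mathbf x^\top(Y_u-z)^{-1}\mathbf x-g|\le\operatorname{Im}g,$$
*where $g=\mathbf x^\top(V-\zeta)^{-1}\mathbf x$.*

*Proof.* Let $W_v$ be GOE Brownian motion. Put $z_v=\zeta-vm_V(\zeta)$, so that $\eta_v=\operatorname{Im}z_v=\eta+(u-v)\nu$. With $G_v=(V+W_v-z_v)^{-1}$ and $\Delta_v=\langle G_v\rangle-m_V(\zeta)$, Itô's formula gives
$$dG_v=-G_v\,dW_v\,G_v+(\Delta_vG_v^2+n^{-1}G_v^3)\,dv.$$

Stop when $|\Delta_v|=\log^3n/(n\eta_v)$. Until then, $\operatorname{Im}\langle G_v\rangle\le(1+n^{-c/2})\nu$. By Ward's identity, the martingale part of $\Delta_v$ has quadratic variation at most $C/(n\eta_v)^2$, and the last drift term integrates to at most $C/(n\eta_v)$. The exponential martingale inequality on dyadic ranges of $\eta_v$ gives
$$|\Delta_v|\le\frac{C\log n}{n\eta_v}+(1+n^{-c/2})\int_0^v\frac\nu{\eta_{v'}}|\Delta_{v'}|\,dv'.$$
By Gronwall's inequality, $|\Delta_v|\le C\log^2n/(n\eta_v)$. Hence the stopping time is not reached.

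Next, stop when $|\mathbf x^\top G_v\mathbf x-g|=\frac12\operatorname{Im}g$. The total drift is at most $C\operatorname{Im}g\,\log^3n/(n\eta\nu)$, and the quadratic variation is at most $C(\operatorname{Im}g)^2/(n\eta\nu)$. This time is not reached either. A polynomial net gives uniformity in $z$. ∎

**Lemma S.4.** *Let $V$ satisfy Lemma S.2, let $\rho=(\mathsf M/n)^{1/2}$, and let $t-\rho\le u\le t$. There is a real number $L_u$, with $L_t=L+O(n^{-1/2+\epsilon})$, such that the following holds for $|z-L_u|\le c$. With $y=\operatorname{Im}\zeta$ and $d=|\zeta-\zeta_*|+\rho$,*
$$\frac\eta y+\frac un\sum_{|v_k-\zeta_*|<c_*}|v_k-\zeta|^{-2}\le Cd,\qquad d\le C\big(|z-L_u|^{1/2}+\rho\sqrt{\log n}\big).\tag{S.12}$$

*Proof.* Let $m_{\rm f}$ be the part of $m_V$ from the levels with $|v_k-\zeta_*|\ge c_*$, and put $L_u=\zeta_*-um_{\rm f}(\zeta_*)$. Lemma S.2(ii) gives $1-um_{\rm f}'(\zeta_*)=O(\rho)$ and $-m_{\rm f}''(\zeta_*)\asymp1$.

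Suppose first that $d$ is at most a small constant $c'$. The imaginary part of $z=\zeta-um_V(\zeta)$ gives the first inequality.

At most $C\mathsf Md$ levels lie within $2d$ of $\zeta_*$. By Cauchy–Schwarz and the first inequality, they contribute $O(\rho d)$ to $m_V$. The other levels within $c_*$ of $\zeta_*$ contribute $O(\rho^2\log n)$. Expanding $m_{\rm f}$ now gives
$$|z-L_u|\ge c|\zeta-\zeta_*|^2-C\rho d-C\rho^2\log n,$$
which proves the second inequality.

In particular, $d$ cannot equal $c'$ on a sufficiently small half-disc about $L_u$. This half-disc contains the image of $\zeta_*+c''e^{i\pi/4}$ for small $c''$. By connectedness, $d<c'$ throughout it. ∎

The next lemma adapts Green function comparison (Erdős, Yau and Yin, 2012), with the interpolation of Knowles and Yin (2017). The smoothed eigenvalues are in the spirit of Landon, Lopatto and Marcinek (2020).

**Lemma S.5.** *Assume (A1)–(A3). Let $\mathcal I=[L-n^{-1/2+2\epsilon},L+n^{-1/2+2\epsilon}]$, and let $\bar\lambda_j$ be the point of $\mathcal I$ nearest to $\lambda_j$. Take a fixed number of deterministic indices $j_1,\dots,j_k$, and functions $\varphi$ that are uniformly bounded together with their first four derivatives. Then the expectations of $\varphi(n^{3/4-\epsilon}\bar\lambda_{j_1},\dots,n^{3/4-\epsilon}\bar\lambda_{j_k})$ for $X$ and for $Y_t$ differ by $o(1)$.*

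*Proof.* **Resolvent entries of $Y_t$.** Put $\eta_0=n^{-3/4}$, and take $E\in\mathcal I$ and $\eta_0\le\eta\le n^{-1/2}$. Lemma S.4 gives $d\le Cn^{-1/4+\epsilon}$ and $y\ge c\eta/d$. In particular, $\nu\asymp y$.

Let $\eta_1$ be the least height in this range at which $n\eta\nu\ge n^\epsilon$. It exists by the lower bound on $y$. For $\eta\ge\eta_1$, we have $y^2\ge cn^{-3/4}$. Lemmas S.2(iii) and S.3 then show that $\tilde g=\mathbf x^\top(Y_t-z)^{-1}\mathbf x$ satisfies
$$|\tilde g+\mathbf x^\top r\mathbf x|\le n^{-\epsilon_0},\qquad\operatorname{Im}\tilde g\le Cy\,n^{1/4-\epsilon_0+\epsilon}.$$

If $\eta_1>\eta_0$, then $\eta_1y\asymp n^{-1+\epsilon}$ at height $\eta_1$. Since $\eta\operatorname{Im}\tilde g$ increases with $\eta$, descending to $\eta_0$ changes $\tilde g$ by at most
$$(\eta_1/\eta_0)\operatorname{Im}\tilde g(E+i\eta_1)\le Cn^{-\epsilon_0+2\epsilon}.$$
By polarization, the resolvent of $Y_t$ satisfies $|G_{ab}+r_a\delta_{ab}|\le n^{-\epsilon_0/2}$ on the whole range, with overwhelming probability.

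**A smooth observable.** Fix a large even integer $p>1/\epsilon$. Let $\vartheta_p$ be the distribution function with density proportional to $\prod_{l=1}^p(x^2+l^2)^{-1}$. Let $\chi$ increase smoothly from $0$ at $-3/4$ to $1$ at $-1/4$. For a symmetric matrix $Q$, define
$$N_Q(E)=\operatorname{Tr}\vartheta_p\Big(\frac{Q-E}{\eta_0}\Big),\qquad\tilde\lambda_j=\min\mathcal I+\int_{\mathcal I}\chi(N_Q(E)-j)\,dE.$$
The integrand equals $\mathbf 1_{E<\lambda_j}$ unless $|E-\lambda_j|\le n^{1/p}\eta_0$. Thus $|\tilde\lambda_j-\bar\lambda_j|\le n^{1/p}\eta_0$, and we may replace $\bar\lambda_j$ by $\tilde\lambda_j$.

Let $\mathcal Z$ be an $n^{-2}$-net of $\mathcal I+i[\eta_0,p\eta_0]$, and put $\psi=n^{-\epsilon_0/10}$. With $G=(Q-z)^{-1}$, define
$$\mathcal U(Q)=\sum_{z\in\mathcal Z}\sum_{a,b}|\psi^{-1}(G_{ab}+r_a\delta_{ab})|^p.$$
Let $F$ be $\varphi$, evaluated at the rescaled $\tilde\lambda_j$, multiplied by a smooth cutoff in $[0,1]$ that equals one for $\mathcal U\le1$ and zero for $\mathcal U\ge2$. For large $p$, $\mathcal U(Y_t)\le1$ with overwhelming probability.

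**Derivative bounds.** Let $D_{ij}(Q)$ be the supremum of the absolute values of the first four derivatives of $F$ in entry $(i,j)$, over changes of that entry by at most $n^{-2/5}$. We claim that $D_{ij}(Q)$ has average $o(1)$ over $i<j$, and also over $i=j$, uniformly in $Q$.

If some $D_{ij}(Q)$ is nonzero, then $\mathcal U\le2$ at one such perturbation. By the resolvent expansion, all the perturbed matrices have $|G_{ab}+r_a\delta_{ab}|\le3\psi$. Their normalized entries are bounded by the numbers
$$\upsilon_{zab}=\psi^{-1}|G_{ab}(Q)+r_a\delta_{ab}|+n^{-1/3}.$$
These satisfy $\sum\upsilon^p\le C$, and so $\sum\upsilon^{p-4}\le Cn^{24/p}$.

By partial fractions, $N_Q(E)$ is a constant plus a real linear combination of the quantities $\operatorname{Im}\log\det(Q-E-il\eta_0)$. Its derivatives are imaginary parts of real polynomials in resolvent entries, and hence are $O(\psi)$. Only an interval of length $2n^{1/p}\eta_0$ contributes to the derivatives of $\tilde\lambda_j$. The derivatives of $n^{3/4-\epsilon}\tilde\lambda_j$ are therefore $O(\psi)$.

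The derivatives of $\mathcal U$ are bounded by
$$\mathcal K_{ij}=C\psi^{-4}\sum_{z,a,b}\upsilon_{zab}^{p-4}\big(|G_{ai}|^2+|G_{aj}|^2+|G_{bi}|^2+|G_{bj}|^2\big),$$
with the resolvents evaluated at $Q$. We have $\mathcal K_{ij}\le C\psi^{-4}n^{24/p}$. By Ward's identity, averaging gains a factor $C/(n\eta_0)$. The averages of $D_{ij}$ are thus at most $C\psi+C\psi^{-16}n^{96/p-1/4}=o(1)$, as claimed.

**Interpolation.** Form $X^\theta$ by taking each entry independently from $X$ with probability $\theta$, and from $Y_t$ otherwise. Differentiate $\mathbb EF(X^\theta)$ in $\theta$, and expand each entry about its mean. The matching moments cancel, leaving
$$\Big|\frac d{d\theta}\mathbb EF(X^\theta)\Big|\le\frac C{n^2}\sum_{i<j}\mathbb ED_{ij}(X^\theta)+\frac Cn\sum_i\mathbb ED_{ii}(X^\theta)+o(1)=o(1).$$
Centered entries larger than $n^{-0.45}$ are negligible here, because the derivatives of $F$ are polynomially bounded. Taking $\varphi=1$ shows that the cutoff may also be removed for $X$. ∎

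**Lemma S.6.** *Start from a finite state $(s_0,h_0)$. Insert deterministic nonzero levels $w_1,w_2,\dots$, calling $w_k$ upper when it is positive. After the $k$-th insertion, translate the points by $1/w_k$, and call the result $(s_k,h_k)$. Fix $z$, $\Lambda\ge\max\{|s_0(z)|,1/\operatorname{Im}z\}$ and $\delta\in(0,1)$. Then*
$$\mathbb P\Big(\max_k|s_k(z)-s_0(z)|>\delta\Lambda\ \text{ or }\ \max_k|h_k(z)-h_0(z)|>\delta\Big)\le\frac{C\Lambda^2}{\delta^2}\sum_kw_k^{-2},$$
*where $C$ is an absolute constant.*

*Proof.* Rescale the points by $\Lambda$ and the levels by $1/\Lambda$. We may then assume that $\Lambda=1$, $\operatorname{Im}z\ge1$ and $\sum w_k^{-2}\le1$. Stop when $|s_k(z)|>2$.

Consider one step before this time, with $w=w_k$ and $z'=z-1/w$. By (S.4), the functions $s_{k-1}$, $s_{k-1}'$ and $s_{k-1}''$ are bounded on the segment from $z$ to $z'$. Put $\xi=\mathcal G-s_{k-1}$. Conditionally on the past, $\xi(z')$ and $\xi'(z')$ are centered and have bounded second moments, again by (S.4).

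At $z'$, we have $|\mathcal G'|\le|\operatorname{Im}\mathcal G|\le|w+\mathcal G|$. Treating the cases $|\mathcal G|\le|w|/2$ and $|\mathcal G|>|w|/2$ separately gives
$$\Big|\frac{\mathcal G'}{w+\mathcal G}-\frac{\mathcal G'}w\Big|+\Big|\arg\Big(1+\frac{\mathcal G}w\Big)-\frac{\operatorname{Im}\mathcal G}w\Big|\le\frac{C|\mathcal G|^2}{w^2}.$$
For either sign of $w$, the increment of $h$ in (S.6) is $\pi^{-1}\arg(1+\mathcal G/w)$. The translation cancels the conditional means of the first-order terms. Hence
$$s_k(z)-s_{k-1}(z)=\frac{\xi'(z')}w+O\Big(\frac{1+|\xi(z')|^2}{w^2}\Big),$$
$$h_k(z)-h_{k-1}(z)=\frac{\operatorname{Im}\xi(z')}{\pi w}+O\Big(\frac{1+|\xi(z')|^2}{w^2}\Big).$$

Apply Doob's inequality to the first terms and Markov's inequality to the remainders. This proves the bound up to and including the stopping time. Outside the exceptional event, that time is never reached. ∎

## References

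Aalipur, B. (2026). Distributional limits for eigenvalues of graphon kernel matrices. arXiv:2601.04584.

Ajanki, O., Erdős, L. and Krüger, T. (2017). Universality for general Wigner-type matrices. *Probab. Theory Related Fields* 169.

Alt, J., Erdős, L., Krüger, T. and Schröder, D. (2020). Correlated random matrices: band rigidity and edge universality. *Ann. Probab.* 48.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46.

Bickel, P. and Sarkar, P. (2016). Hypothesis testing for automated community detection in networks. *J. R. Stat. Soc. B* 78.

Bloemendal, A. and Virág, B. (2016). Limits of spiked random matrices II. *Ann. Probab.* 44.

Borodin, A. and Péché, S. (2008). Airy kernel with two sets of parameters in directed percolation and random matrix theory. *J. Stat. Phys.* 132.

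Bykhovskaya, A., Gorin, V. and Sodin, S. (2025). How weak are weak factors? Uniform inference for signal strength in signal plus noise models. Preprint.

Dimitrov, E. (2024). Airy wanderer line ensembles. Preprint.

Erdős, L., Krüger, T. and Schröder, D. (2019). Random matrices with slow correlation decay. *Forum Math. Sigma* 7.

Erdős, L. and Yau, H.-T. (2015). Gap universality of generalized Wigner and β-ensembles. *J. Eur. Math. Soc.* 17.

Erdős, L., Yau, H.-T. and Yin, J. (2012). Bulk universality for generalized Wigner matrices. *Probab. Theory Related Fields* 154.

Huang, J. (2018). Mesoscopic perturbations of large random matrices. *Random Matrices Theory Appl.* 7.

Huang, J. and Landon, B. (2019). Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general β and potentials. *Probab. Theory Related Fields* 175.

Knowles, A. and Yin, J. (2013). The isotropic semicircle law and deformation of Wigner matrices. *Comm. Pure Appl. Math.* 66.

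Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169.

Landon, B., Lopatto, P. and Marcinek, J. (2020). Comparison theorem for some extremal eigenvalue statistics. *Ann. Probab.* 48.

Landon, B. and Yau, H.-T. (2017). Convergence of local statistics of Dyson Brownian motion. *Comm. Math. Phys.* 355.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.

Lei, J. (2016). A goodness-of-fit test for stochastic block models. *Ann. Statist.* 44.

Liu, D.-Z. and Zou, G. (2025). Edge universality for inhomogeneous random matrices. arXiv:2508.17838.

Najnudel, J. and Virág, B. (2021). The bead process for beta ensembles. *Probab. Theory Related Fields* 179.

Péché, S. (2006). The largest eigenvalue of small rank perturbations of Hermitian random matrices. *Probab. Theory Related Fields* 134.

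Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10.

von Soosten, P. and Warzel, S. (2019). Non-ergodic delocalization in the Rosenzweig–Porter model. *Lett. Math. Phys.* 109.

Wolfe, P. and Olhede, S. (2013). Nonparametric graphon estimation. arXiv:1309.5936.

Wu, Y., Ding, X., Zhang, J., Lan, W. and Tsai, C.-L. (2026). A spectral inference method for determining the number of communities in networks. arXiv:2603.04315.
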